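\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\mc{\mathcal}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Hausdorff Distortion for Scatterplots of Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrews plots and filament plots draw each data point as a curve. Their guarantees concern parametrized functions, but a viewer sees only the sets that the curves trace out. Strawn asked for plots that preserve distances in the Hausdorff metric on these sets. We construct such plots and determine how good they can be. The least distortion with which $\R^d$ can be drawn is $\Theta(\sqrt d)$ in the plane and $(1+o(1))\sqrt{d/\log d}$ in space. The lower bounds hold for arbitrary compact shapes, and smooth simple closed curves attain them. For linear plots of polynomial length the answers are $d$ in the plane and $d^{5/6}$ in space, up to logarithmic factors, and isometric Andrews plots attain them. Space retains a polynomial advantage for linear plots of unrestricted length. Finally, every finite dataset of doubling dimension $d$ can be drawn by space curves, in a window the size of the dataset, with distortion $O(\sqrt{d/\log d})$ if it is Euclidean and $O(d/\log d)$ in general. Both bounds are optimal, and neither depends on the number of points or the ambient dimension.
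\end{abstract}

\section{Introduction}

A scatterplot of points has too few degrees of freedom to display the distances in a high-dimensional dataset. Andrews \cite{andrews} proposed drawing $x\in\R^d$ as the graph of a trigonometric polynomial whose coefficients are the coordinates of $x$. Euclidean distances then become $L^2$ distances exactly. Strawn \cite{strawn} developed these ``scatterplots of curves'' in two steps: he moved the curves from the plane into space, and he applied a non-linear transformation that spreads them into filaments. His examples suggest that both steps help.

An $L^2$ isometry does not guarantee that distant data points look different. The graphs of $R\cos(2\pi t)$ and $R\sin(2\pi t)$ over $[0,1]$ represent points at distance of order $R$, yet every point of either graph is within distance $1$ of the other. A natural way to compare drawn curves is the Hausdorff metric
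\[
d_H(K,K')=\max\Big\{\max_{p\in K}\dist(p,K'),\ \max_{p\in K'}\dist(p,K)\Big\}.
\]
The construction of plots with comparison bounds in this metric is posed as an open problem in \cite[Section 7]{strawn}. We solve this problem, prove matching lower bounds, and measure what is gained from the third dimension and from non-linearity.

\paragraph{Defining ``distortion''.}
A \emph{plot} of a metric space $(X,\rho)$ in $\R^k$ assigns a non-empty compact set $K_x\subset\R^k$ to each $x\in X$. It is a \emph{$D$-plot} if
\begin{align}
\frac1D\,\rho(x,y)\le d_H(K_x,K_y)\le\rho(x,y)\quad\text{for all }x,y\in X,\label{eq:def}
\end{align}
and it has \emph{distortion at most $D$} if it becomes a $D$-plot after a dilation of $\R^k$. The sets may be curves, surfaces, or glyphs such as Chernoff's faces \cite{chernoff}.

\paragraph{Contributions.}
The table gives the least distortion of a plot of $\R^d$. Logarithmic factors are omitted in the last two rows.
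\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & in $\R^2$ & in $\R^3$\\\hline
arbitrary plots (Theorem \ref{thm:all}) & $\Theta(\sqrt d)$ & $(1+o(1))\sqrt{d/\log d}$\\
linear plots of polynomial length (Theorem \ref{thm:lin}) & $d$ & $d^{5/6}$\\
linear plots of any length (Theorem \ref{thm:long}) & between $d^{2/3}$ and $d$ & $d^{1/2}$
\end{tabular}
\end{center}
For finite datasets, we show that the ambient dimension may be replaced by the doubling dimension. We also determine the optimal trade-off between distortion and the size of the picture, both for Euclidean data and for general metrics (Theorem \ref{thm:doub}).

\paragraph{Organization of this paper.}
Section \ref{sec:back} reviews related work and lists the tools we use. Section \ref{sec:main} states the results. Sections \ref{sec:lower} and \ref{sec:template} prove Theorem \ref{thm:all}, and Sections \ref{sec:andrews}, \ref{sec:long} and \ref{sec:doub} prove Theorems \ref{thm:lin}, \ref{thm:long} and \ref{thm:doub}. Section \ref{sec:conc} describes limitations and open questions.

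\section{Background and preliminaries}\label{sec:back}

\subsection{Distance-preserving pictures}

\paragraph{Scatterplots of points.}
In any fixed dimension, some $N$-point metric spaces require distortion that is a power of $N$ \cite{matousek}. See \cite{snoeck} for barriers to preserving even neighborhoods. Low intrinsic dimension does not remove the difficulty. Assouad's theorem \cite{assouad} embeds a doubling space in Euclidean space only after the metric is raised to a power less than one. Some doubling spaces have no bi-Lipschitz embedding in Hilbert space (see \cite{lp}), and a recent preprint \cite{openai} gives a doubling subset of Hilbert space with no bi-Lipschitz embedding in any finite dimension.

\paragraph{Scatterplots of curves.}
The papers \cite{strawn,rs} optimize smoothness among $L^2$ isometries. They do not give lower bounds on Hausdorff distances. It is folklore that every finite metric space has an isometric plot if the picture may be arbitrarily large: one draws each coordinate of an embedding into $\ell_\infty^N$ in its own region. Embeddings in the opposite direction, from Hausdorff metrics into normed spaces, are studied in \cite{bs}. We know of no earlier determination of the quantities in the table.

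\paragraph{Sources of our methods.}
Plots are closely related to embeddings into $\ell_\infty^m$. The role of $\sqrt{d/\log(m/d)}$ for \emph{linear} embeddings of $\R^d$ into $\ell_\infty^m$ is classical \cite{bf,cp}. So is the use of concentration and expanders to obstruct embeddings into $\ell_\infty^m$ (see \cite{lmn}). Lemma \ref{lem:count} is an entropy argument in the manner of \cite{kt}. Section \ref{sec:doub} uses random partitions of the type introduced in \cite{ckr}, distances to random sets as in \cite{rao}, and the local lemma as in \cite{gkl,abn}. Stronger results on random zero sets in Euclidean space appear in \cite{cnr}. Giving each scale its own coordinates, of decreasing amplitude, follows Aharoni \cite{aharoni}.

\subsection{Notation and standard tools}

The display dimension $k\ge2$ is fixed, and $d$ is an integer that is sufficiently large in terms of $k$. Positive constants $c,C$ and all implicit constants depend only on $k$. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,r)$ for a closed ball, and $\sigma$ for the uniform probability measure on $S^{d-1}$. An \emph{$\eta$-net} is a maximal subset whose pairwise distances exceed $\eta$. Within a ball of radius $R$ in $\R^n$ it has at most $(1+2R/\eta)^n$ points.

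The triangle inequality gives
\begin{align}
d_H(K,K')=\max_{p\in\R^k}|\dist(p,K)-\dist(p,K')|,\label{eq:kur}
\end{align}
and the maximum is attained on $K\cup K'$. Hence, for a $D$-plot, the function
\[
f_p(x)=\dist(p,K_x)
\]
is $1$-Lipschitz in $x$ and in $p$. We use the following standard facts.

\begin{enumerate}
\item[(F1)] If $f$ is $1$-Lipschitz, then $f\ge\E f+t$ has probability at most $e^{-(d-1)t^2/2}$ under $\sigma$, and at most $e^{-t^2/2}$ under a standard Gaussian measure \cite{ledoux}.
\item[(F2)] With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ \cite{ds}.
\item[(F3)] Slabs $\{u:\alpha\le\ip uv\le\beta\}$ in $\R^d$ have VC dimension $O(d)$. So, for any probability measure, some $C(d/q)\log(2/q)$ points of its support meet every slab of measure at least $q$ \cite{behw}. Also, with probability at least $1/2$, a sample of size at least $Cd$ gives the measure of every slab to within $1/10$ \cite[Section 8.3]{versh}.
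\item[(F4)] If $T$ is a finite Euclidean set that is covered by $N(\eta)$ balls of radius $\eta$, $y\in T$, and $g$ is standard Gaussian, then $\E\max_{z\in T}|\ip g{z-y}|\le C\int_0^{\infty}\sqrt{\log N(\eta)}\,d\eta$ \cite[Section 8.1]{versh}.
\item[(F5)] Suppose each of finitely many events has probability at most $q$ and is independent of the collection of all but at most $n$ of the others. If $eq(n+1)\le1$, then with positive probability none occurs \cite{as}.
\end{enumerate}

\section{Main results}\label{sec:main}

Let $D_k(d)$ be the infimum of the distortions of all plots of $\R^d$ in $\R^k$.

\begin{theorem}\label{thm:all}
We have $D_2(d)=\Theta(\sqrt d)$, and for every $k\ge3$,
\[
D_k(d)=(1+o(1))\sqrt{\frac{d}{(k-2)\log d}}\qquad\text{as }d\to\infty.
\]
These bounds are attained by $D$-plots in which $K_0=\{0\}$ and every other $K_x$ is a smooth simple closed curve of length at most $Cd^{(k-1)/2}|x|$.
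\end{theorem}

A plot is \emph{linear} if $K_x=\{\Phi(t)x:t\in[0,1]\}$ for a continuous $\Phi:[0,1]\to\R^{k\times d}$. A linear $D$-plot has $\|\Phi(t)\|\le1$, as we see by taking $y=0$ in \eqref{eq:def}. It has \emph{length at most $L$} if each path $t\mapsto\Phi(t)x$ has length at most $L|x|$. We call a linear plot an \emph{Andrews plot of degree $n$} if the entries of $\Phi$ are trigonometric polynomials of degree at most $n$ and $\int_0^1|\Phi(t)x|^2dt=|x|^2$ for all $x$. When such a plot is dilated to a $D$-plot, its length is at most $2\pi n$ by Bernstein's inequality.

\begin{theorem}\label{thm:lin}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Every linear $D$-plot of $\R^d$ in $\R^k$ of length at most $L$, where $L\ge1$, satisfies
$D\ge c\,d^{1/2+1/k}/\sqrt{\log(dL)}$.
\item[(b)] There is an Andrews plot of $\R^d$ in $\R^k$ of degree $d^5$ with distortion at most $C\,d^{1/2+1/k}(\log d)^{1/k}$.
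\end{enumerate}
\end{theorem}

The restriction on length in (a) is needed. Without it, the plane and space are still separated by a power of $d$.

\begin{theorem}\label{thm:long}
There is a linear plot of $\R^d$ in $\R^3$ with distortion at most $C\sqrt d$. Every linear plot of $\R^d$ in $\R^2$ has distortion at least $c\,d^{2/3}/\log d$.
\end{theorem}

The 3D Andrews plots of \cite{strawn} are graphs $K_x=\{(t,\Phi(t)x)\}$ of plane curves. If $K_x$ satisfies \eqref{eq:def} on $\R^d$, so does $R^{-1}K_{Rx}$. Letting $R\to\infty$ collapses the time axis, so the \emph{planar} lower bounds apply to these graphs. A linear plot benefits from the third axis only if that axis carries data.

We next consider finite datasets. A metric space has \emph{doubling dimension at most $d$} if every ball is covered by $2^d$ balls of half the radius. A $D$-plot of $X$ has \emph{window $W$} if all of its sets lie in $B(0,W\diam X)$.

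\begin{theorem}\label{thm:doub}
Let $k\ge3$ and $1\le W\le2^d$. Every finite metric space $X$ of doubling dimension at most $d$ has a $D$-plot in $\R^k$ with window $W$, by smooth simple closed curves, where
\[
D=C\,\frac{d}{\log(dW)}.
\]
If $X$ is a subset of a Euclidean space of any dimension, one may take
\[
D=C\sqrt{\frac{d}{\log(dW)}}.
\]
For all such $d$ and $W$, both bounds are optimal up to the value of $C$, even among plots by arbitrary compact sets.
\end{theorem}

In particular, $W=2^d$ gives bounded distortion. Thus scatterplots of curves satisfy a version of Assouad's theorem in which the metric is left unchanged.

\section{Lower bounds by counting pictures}\label{sec:lower}

We begin by observing that a small region does not hold many different pictures.

\begin{lemma}\label{lem:count}
Suppose a $D$-plot of $S^{d-1}$ in $\R^k$ has $K_x\subset B(0,w)$ for all $x$ in a set $S$ with $\sigma(S)\ge1/2$. Then $wD\ge c\,d^{1/k}$.
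\end{lemma}

\begin{proof}
By (F1), a cap $\{y:|x-y|\le1\}=\{y:\ip xy\ge1/2\}$ has measure at most $e^{-(d-1)/8}$. So a $1$-net of $S$ has at least $\frac12e^{(d-1)/8}$ points. Cover $B(0,w)$ by $m\le(1+4wD)^k$ balls of diameter $1/D$. The sets $K_x$ of two different net points cannot meet exactly the same balls. Hence $2^m\ge\frac12e^{(d-1)/8}$.
\end{proof}

The sharp bound needs a finer count. We allow a few of the functions $f_p$ to deviate from their means, and we record those deviations.

\begin{lemma}\label{lem:sharp}
Let $k\ge3$ and $W\ge1$. Every $D$-plot of $S^{d-1}$ in $\R^k$ with window $W$ satisfies
\[
D\ge(1-o(1))\sqrt{\frac{d}{(k-2)\log d+2k\log W}},
\]
where the $o(1)$ term is uniform in $W$.
\end{lemma}

\begin{proof}
Set $\eta=d^{-1/2}$ and let $P$ be an $\eta$-net of $B(0,2W)$. It has at most $M=(5W\sqrt d)^k$ points. Define positive real numbers $n$ and $\tau$ by
\[
n=\frac{d}{\log d\,\log M},\qquad 4Me^{-(d-1)\tau^2/2}=n.
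\]
Since $k\ge3$, we have $\log M\le C\log(M/d)$, and therefore
\begin{align}
d\tau^2=(2+o(1))\log(M/d)=(1+o(1))\big((k-2)\log d+2k\log W\big).\label{eq:tau}
\end{align}
In particular, $\eta=o(\tau)$.

Call $p\in P$ \emph{exceptional} for $x$ if $|f_p(x)-\E f_p|>\tau$. By (F1), the mean number of exceptional points is at most $n/2$. So there are at most $n$ of them for all $x$ in a set of measure at least $1/2$. For such an $x$, record the pairs
\[
\big(p,\ \lfloor(f_p(x)-\E f_p)/\eta\rfloor\big),\qquad p\text{ exceptional for }x.
\]
Since $|f_p-\E f_p|\le2$, there are fewer than $M^2$ possible pairs, and at most $M^{2n}=e^{2d/\log d}$ possible records. Some record is therefore shared by a set $A$ with $\sigma(A)\ge\frac12e^{-2d/\log d}$. If $x,y\in A$, then $|f_p(x)-f_p(y)|\le\max(2\tau,\eta)$ for every $p\in P$. By \eqref{eq:kur},
\begin{align}
d_H(K_x,K_y)\le2\tau+3\eta\quad\text{for all }x,y\in A.\label{eq:close}
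\end{align}

We now find a nearly antipodal pair in $A$. Let $t=3/\sqrt{\log d}$, so that $e^{-(d-1)t^2/2}<\sigma(A)$. The function $F=\dist(\cdot,A)$ vanishes on $A$, so (F1) applied to $-F$ gives $\E F<t$. Then (F1) applied to $F$ gives $\sigma\{F\ge2t\}<\sigma(-A)$. Hence there are $x,y\in A$ with $|x+y|<2t$, and so $|x-y|\ge2-2t$. Together with \eqref{eq:close}, this gives
\[
\frac1D\le\frac{2\tau+3\eta}{2-2t}=(1+o(1))\tau,
\]
and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:all}]
Given a $D$-plot of $\R^d$, replace $K_x$ by $R^{-1}K_{Rx}$ with $R$ so large that the new $K_0$ lies in $B(0,1)$. Then $K_x\subset B(0,2)$ for every unit vector $x$. Apply Lemma \ref{lem:count} with $w=2$ if $k=2$, and Lemma \ref{lem:sharp} with $W=1$ if $k\ge3$.
\end{proof}

\section{Optimal plots from a template}\label{sec:template}

The next lemma displays a list of numbers as bumps on a fixed curve. A number with range $a$ uses a volume of order $a^k$.

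\begin{lemma}\label{lem:draw}
There is a constant $C_k\ge1$ with the following property. Let $a_1,\dots,a_m>0$, $w=C_k(\sum_ja_j^k)^{1/k}$ and $b\ge w$. There are smooth simple closed curves $\gamma_h\subset\R^k$, indexed by $h\in\prod_j[0,a_j]$, such that
\[
\max_{p\in\gamma_h}|p|=b\qquad\text{and}\qquad d_H(\gamma_h,\gamma_{h'})=\max_j|h_j-h_j'|.
\]
The Hausdorff distance is attained at a point of $\gamma_h\cup\gamma_{h'}$ in $B(0,w)$. If all $a_j$ equal $a$, the curves have length at most $C(ma+b)$.
\end{lemma}

\begin{proof}
Round each $5a_j$ up to a power of two. Dyadic cubes with these side lengths, placed in decreasing order of size, fit into any dyadic cube of at least their total volume. So the interior of $B(0,w)$ contains disjoint closed axis-parallel cubes $Q_j$ with sides $4a_j$ and centers $z_j$.

Let $\gamma_0$ be a smooth simple closed curve in $B(0,b)$ that touches the boundary sphere and meets each $Q_j$ exactly in the segment through $z_j$ parallel to $e_1$. To construct it, join these segments one after another by arcs that avoid the cubes and the earlier arcs. This is possible because disjoint chains of cubes and arcs without loops do not separate the ball. If all $a_j$ equal $a$, we instead place the cubes in a grid and traverse its rows back and forth, which gives the length bound.

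Fix a smooth $\psi:\R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. Obtain $\gamma_h$ by replacing the segment in each $Q_j$ with the graph
\[
s\mapsto z_j+se_1+h_j\psi(s/a_j)e_2,\qquad|s|\le2a_j.
\]
Clearly $d_H(\gamma_h,\gamma_{h'})\le\max_j|h_j-h'_j|$. If $h_j>h_j'$, the peak $z_j+h_je_2$ is at distance at least $h_j-h'_j$ from $\gamma_{h'}\cap Q_j$, and at least $a_j\ge h_j-h'_j$ from the complement of $Q_j$. This proves the reverse inequality.
\end{proof}

A linear functional on the sphere has a range much larger than its typical value. We fold it to save space.

\begin{lemma}\label{lem:fold}
Let $1\le s\le\sqrt{k\log d}$ and $\tau=s/\sqrt d$. There are $m\le Cds^3e^{s^2/2}$ functions $h_j:S^{d-1}\to[0,8\tau]$ such that
\[
\tau|x-y|\le\max_j|h_j(x)-h_j(y)|\le|x-y|\quad\text{for all }x,y\in S^{d-1}.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the density of $\sqrt d\,\ip uv$ under $\sigma$ is proportional to $(1-t^2/d)^{(d-3)/2}$. It is at least $ce^{-s^2/2}$ on $[s,s+1/s]$. So the slab $\{u:\tau\le\ip uv\le2\tau\}$ has measure at least $ce^{-s^2/2}/s$. By (F3), some set $U$ of at most $Cds^3e^{s^2/2}$ unit vectors meets all these slabs. For each $u\in U$ take the two $1$-Lipschitz functions
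\[
x\mapsto\dist(\ip ux,16\tau\Z)\qquad\text{and}\qquad x\mapsto\dist(\ip ux+4\tau,16\tau\Z).
\]
Given $x\ne y$, choose $u\in U$ with $\tau|x-y|\le\ip u{x-y}\le2\tau|x-y|\le4\tau$. The open interval between $\ip uy$ and $\ip ux$ contains at most one point of $4\tau\Z$. The first function folds only at $8\tau\Z$, and the second only at $4\tau+8\tau\Z$. So one of them changes by exactly $\ip u{x-y}$ in absolute value.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:all}]
Apply Lemma \ref{lem:fold} with $s=1$ if $k=2$, and with
\[
s^2=(k-2)\log d-(k+5)\log\log d
\]
if $k\ge3$. Then apply Lemma \ref{lem:draw} with $a_j=8\tau$ and $b=w+\sqrt w$. We have $\tau\le w$ and
\[
w^k\le Cd^{1-k/2}s^{k+3}e^{s^2/2}.
\]
So $w\le C$ if $k=2$, and $w^k\le C/\log d$ if $k\ge3$. Set $K_0=\{0\}$ and $K_x=|x|\,\gamma_{h(x/|x|)}$ for $x\neq0$. The length bound follows from $m\tau\le w^k\tau^{1-k}\le Cd^{(k-1)/2}$.

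By homogeneity, it suffices to estimate $H=d_H(K_x,K_y)$ for $x=u$ and $y=\lambda v$, where $u,v$ are unit vectors and $0\le\lambda\le1$. Since $|x-y|^2=(1-\lambda)^2+\lambda|u-v|^2$,
\[
H\le d_H(K_u,\lambda K_u)+\lambda\,d_H(K_u,K_v)\le(1-\lambda)b+\lambda|u-v|\le(1+b)|x-y|.
\]
Comparing the largest norms on the two sets gives $H\ge(1-\lambda)b$. Next, Lemmas \ref{lem:draw} and \ref{lem:fold} give a point $p$ with $|p|\le w$ that lies on one of $K_u,K_v$ and is at distance at least $\tau|u-v|$ from the other. If $p\in K_u$, we use the point $p$ of $K_x$. If $p\in K_v$, we use the point $\lambda p$ of $K_y$. In either case $|p-\lambda p|\le(1-\lambda)w$ gives
\[
H\ge\lambda\tau|u-v|-(1-\lambda)w.
\]
Combining the two lower bounds,
\[
\tau|x-y|\le\tau(1-\lambda)+\lambda\tau|u-v|\le H+(1-\lambda)(\tau+w)\le(1+2\sqrt w)H.
\]
The distortion is at most $(1+b)(1+2\sqrt w)\sqrt d/s$, as required.
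\end{proof}

\subsection{Discussion}

A picture with distortion near $\sqrt d$ has about $m=d^{k/2}$ distinguishable locations. Both proofs lead to the quantity $\sqrt{d/(2\log(m/d))}$, which explains the factor $k-2$. The plane is the critical case, with about one location for each dimension of the data.

\section{Optimal Andrews plots}\label{sec:andrews}

A short linear plot draws a typical unit vector very small, and this gives the lower bound.

\begin{proof}[Proof of Theorem \ref{thm:lin}(a)]
Each column of $\Phi$ is a path of length at most $L$, so $\Phi$ has length at most $dL$ in operator norm. A $d^{-1/2}$-net of $\Phi([0,1])$ thus has at most $1+d^{3/2}L$ members, and their rows have norm at most $1$. Apply (F1) to these rows and take a union bound. This shows that $K_x\subset B(0,C\sqrt{\log(dL)/d})$ for at least half of the sphere. Now apply Lemma \ref{lem:count}.
\end{proof}

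For the upper bound, we use the tips of many short bristles to display the data. The strokes that connect the bristles are confined to a fan of hyperplanes, so that they do not hide the tips.

\subsection{The construction}

Set $m=\lceil8d\log d\rceil$, $\ell=\lceil m^{1/k}\rceil$ and $\delta=1/\ell$. Note that $m\delta^k\le1$ and $d^{-3/2}=o(\delta)$. Define
\[
\mc N=\{(\cos(\pi i/\ell),\sin(\pi i/\ell),0,\dots,0):1\le i\le\ell\}\subset\R^k,\qquad\mc F=\bigcup_{\nu\in\mc N}\nu^\perp.
\]
For $1\le j\le m$, choose $\nu_j$ uniformly from $\mc N$ and a $k\times d$ standard Gaussian matrix $G_j$, all independently. Put
\[
B_j=(I-\nu_j\nu_j^T)G_j,\qquad u_j=G_j^T\nu_j,\qquad T_j=B_j+\delta\nu_ju_j^T.
\]
Let $\Psi:[0,1]\to\R^{k\times d}$ be the closed polygonal path that follows $0\to B_j\to T_j\to B_j\to0$ for $j=1,\dots,m$, traversing each leg at constant speed in time $1/(4m)$. The $j$th \emph{bristle} of $y$ is the segment $I_j(y)=[B_jy,T_jy]$. The curve $\Psi(\cdot)y$ lies in $\mc F\cup\bigcup_jI_j(y)$.

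Let $\mc E$ be the event that $\|G_j\|\le2\sqrt d$ for all $j$ and
\begin{align}
\frac m4|x|^2\le\sum_j|B_jx|^2\le\sum_j|G_jx|^2\le4km|x|^2\quad\text{for all }x\in\R^d.\label{eq:E}
\end{align}
Given the $\nu_j$, the matrices $B_j$ are standard Gaussian maps into the hyperplanes $\nu_j^\perp$. So (F2) shows that $\mc E$ has probability $1-o(1)$. On $\mc E$, the Cauchy--Schwarz inequality shows that the bristles of any $y$ with $|y|\le1$ have total length at most $\Lambda=2\sqrt k\,m\delta$.

A \emph{triple} $(x,y,v)$ consists of vectors in $\R^d$ with $|x|=|v|=1$ and $|y|\le1$. An index $j$ is \emph{$\eps$-visible} for the triple if
\begin{align}
\dist\Big(T_jx,\ \mc F\cup\bigcup_{i\ne j}I_i(y)\Big)\ge\eps\delta,\qquad|B_jv|\ge\eps,\qquad|\ip{u_j}v|\ge\eps.\label{eq:vis}
\end{align}

\begin{lemma}\label{lem:vis}
There is an $\eps>0$, depending only on $k$, such that with probability $1-o(1)$ the event $\mc E$ holds and every triple has an $\eps$-visible index.
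\end{lemma}

\begin{proof}
We first treat one index, then one triple, and then all triples.

\emph{One index.} Fix a triple. Since $\ell\delta=1$ and $\ell\ge2$, the density of $T_jx$ at $z\in\R^k$ is
\[
(2\pi)^{-k/2}e^{-|z|^2/2}\sum_{\nu\in\mc N}e^{-(\ell^2-1)\ip z\nu^2/2}\le e^{-|z|^2/2}\sum_{\nu\in\mc N}e^{-\ell^2\ip z\nu^2/4}.
\]
Write $z'=(z_1,z_2)$ and $|\ip z\nu|=|z'|\sin\alpha_\nu$ with $0\le\alpha_\nu\le\pi/2$. For each integer $n\ge0$, at most two of these angles lie in $[n\pi/\ell,(n+1)\pi/\ell)$, and they satisfy $\ell\sin\alpha_\nu\ge2n$. So the density is at most
\[
2e^{-|z|^2/2}\sum_{n\ge0}e^{-n^2|z'|^2}\le2e^{-|z|^2/2}(1+1/|z'|).
\]
The right side is integrable on $\R^k$ and does not depend on $d$.

Now fix at most $m$ segments of total length at most $\Lambda$. For $\eps\le1$, their $\eps\delta$-neighborhood has volume at most
\[
C\big(m(\eps\delta)^k+\Lambda(\eps\delta)^{k-1}\big)\le C\eps.
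\]
The $\eps\delta$-neighborhood of $\mc F$ meets $B(0,R)$ in volume at most $C\eps R^{k-1}$. By the density bound, the probability that $T_jx$ lies in either neighborhood tends to $0$ with $\eps$, uniformly in $d$ and in the segments. Each of the last two conditions in \eqref{eq:vis} fails with probability at most $\eps$. We may therefore fix $\eps$ so that \eqref{eq:vis}, with these fixed segments in place of the bristles, fails with probability at most $q=(2e)^{-3}$.

\emph{One triple.} Suppose that no index is $\eps$-visible. For each $j$ choose $\pi(j)\ne j$ such that \eqref{eq:vis} already fails when $I_{\pi(j)}(y)$ is the only bristle. Each component of the graph with edges $\{j,\pi(j)\}$ contains at most one cycle, so the graph is $3$-colorable. Hence there is a set $J$ of at least $m/3$ indices, each of which fails \eqref{eq:vis} when only the bristles with indices outside $J$ are used.

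Fix $J$ and condition on $(\nu_i,G_i)$ for $i\notin J$. If the corresponding bristles have total length greater than $\Lambda$, then $\mc E$ fails. Otherwise the indices in $J$ fail independently, each with probability at most $q$. Summing over $J$, the probability that $\mc E$ holds and no index is $\eps$-visible is at most $2^mq^{m/3}=e^{-m}$.

\emph{All triples.} Take $x,y,v$ from $d^{-2}$-nets. There are at most $(3d^2)^{3d}\le e^{7d\log d}$ such triples. So, with probability $1-o(1)$, the event $\mc E$ holds and each of them has an $\eps$-visible index. On $\mc E$, moving $x,y,v$ by at most $d^{-2}$ changes the quantities in \eqref{eq:vis} by at most $4d^{-3/2}=o(\delta)$. The lemma follows with $\eps/2$ in place of $\eps$.
\end{proof}

Fix an outcome as in Lemma \ref{lem:vis}. A uniform perturbation of a plot can destroy its lower bound for very close pairs. The next lemma shows that this does not happen here.

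\begin{lemma}\label{lem:robust}
Suppose $\Phi$ is continuous and $\|\Phi(t)-\Psi(t)\|\le d^{-3}$ for all $t$. Then its linear plot satisfies
\[
\frac{\eps\delta}4|x-y|\le d_H(K_x,K_y)\le3\sqrt d\,|x-y|\quad\text{for all }x,y\in\R^d.
\]
\end{lemma}

\begin{proof}
The upper bound follows from $\|\Psi(t)\|\le2\sqrt d$. For the lower bound, assume $|y|\le|x|=1$ and $r=|x-y|>0$. Set $v=(x-y)/r$, choose an $\eps$-visible index $j$, and write $z=T_jx$.

Suppose first that $r\ge d^{-2}$. Orthogonal projection onto $\nu_j^\perp$ sends $z$ to $B_jx$ and all of $I_j(y)$ to $B_jy$. Hence $\dist(z,I_j(y))\ge\eps r$. By \eqref{eq:vis}, $z$ is at distance at least $\eps\min(\delta,r)$ from the curve $\Psi(\cdot)y$. Since $r\le2$,
\[
d_H(K_x,K_y)\ge\eps\min(\delta,r)-2d^{-3}\ge\tfrac12\eps\min(\delta,r)\ge\tfrac14\eps\delta r.
\]

Now suppose that $r<d^{-2}$. With $\kappa=d^{-3}+2d^{-3/2}=o(\delta)$, we have
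\begin{align}
|\Phi(t)\xi-\Psi(t)\xi'|\le\kappa\quad\text{for all $t$ and all }\xi,\xi'\in\{x,y\}.\label{eq:kappa}
\end{align}
By \eqref{eq:vis}, we can choose $\nu=\pm\nu_j$ with $\ip\nu z\ge\eps\delta$. The bristle $I_j(x)$ then rises in direction $\nu$ from $\nu^\perp$ to $z$. Let $U$ be the closed interval of times at which $\Psi(t)=B_j+s\delta\nu_ju_j^T$ with $1/2\le s\le1$ during the $j$th excursion, and define
\[
H(\xi)=\max_{t\in U}\ip\nu{\Phi(t)\xi}.
\]
On $U$, the function $\ip\nu{\Phi(t)v}$ has constant sign and absolute value at least $\eps\delta/2-d^{-3}\ge\eps\delta/4$. So we may label $\{x,y\}=\{\xi,\xi'\}$ in such a way that $H(\xi)-H(\xi')\ge\eps\delta r/4$.

Let $p=\Phi(t_*)\xi$, with $t_*\in U$, attain $H(\xi)$. For $t\in U$,
\[
|p-\Phi(t)\xi'|\ge H(\xi)-H(\xi')\ge\eps\delta r/4.
\]
It remains to treat $t\notin U$. By \eqref{eq:kappa}, $\ip\nu p\ge\ip\nu z-\kappa$. So the point $\Psi(t_*)x$ of $I_j(x)$ is within $2\kappa$ of the tip $z$, and $|p-z|\le3\kappa$. For $t\notin U$, either $\Psi(t)y\in\mc F\cup\bigcup_{i\ne j}I_i(y)$, or $\Psi(t)x$ lies on the lower half of $I_j(x)$. In both cases that point is at distance at least $\eps\delta/2$ from $z$. Then \eqref{eq:kappa} gives
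\[
|p-\Phi(t)\xi'|\ge\eps\delta/2-4\kappa\ge\eps\delta r/4.
\]
Thus $\dist(p,K_{\xi'})\ge\eps\delta r/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}(b)]
The periodic function $\Psi$ is $8m\sqrt d$-Lipschitz in operator norm. The Jackson kernel of degree at most $n$ is non-negative and has first absolute moment $O(1/n)$. Convolving $\Psi$ with it for $n=d^5$ gives a trigonometric polynomial $\Phi$ within $Cm\sqrt d/d^5\le d^{-3}$ of $\Psi$. By Lemma \ref{lem:robust}, its distortion is at most
\[
12\sqrt d/(\eps\delta)\le C\sqrt d\,(d\log d)^{1/k}.
\]
By \eqref{eq:E}, $|x|^2/48\le\int_0^1|\Psi(t)x|^2dt\le4k|x|^2$. So the eigenvalues of $M=\int_0^1\Phi(t)^T\Phi(t)\,dt$ lie in $[c,C]$. Replacing $\Phi$ by $\Phi M^{-1/2}$ makes the plot an $L^2$ isometry and changes the distortion by a bounded factor.
\end{proof}

\section{Linear plots of unrestricted length}\label{sec:long}

A linear plot of exponential length can draw every unit vector at full size. In space, a bush of about $d$ straight spikes then suffices.

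\begin{proof}[Proof of the upper bound in Theorem \ref{thm:long}]
The slab $\{u:|\ip uv|\le1/2\}$ has Gaussian measure less than $2/5$ when $|v|=1$. By (F2) and (F3), there are $m=\ell^2\le Cd$ vectors $u_j\in\R^d$ such that, for every unit vector $v$,
\[
\sum_j\ip{u_j}v^2\le4m,\qquad\text{and}\qquad|\ip{u_j}v|\ge\tfrac12\ \text{ for at least $m/2$ indices }j.
\]
Let $p_1,\dots,p_m$ be the points $100(a,b,\ell)$ with $a,b\in\{1,\dots,\ell\}$. Let $V$ be a $1$-net of $S^{d-1}$. Take a closed polygonal path $\Phi$ in $\R^{3\times d}$ whose image is the connected union of the segments
\[
[0,\ e_1u_j^T]\quad\text{and}\quad[e_1u_j^T,\ e_1u_j^T+p_j\omega^T],\qquad1\le j\le m,\ \omega\in V.
\]
Then $\|\Phi(t)\|\le C\sqrt d$, so it suffices to prove $d_H(K_x,K_y)\ge c|x-y|$ for $|y|\le|x|=1$.

Some $\omega\in V$ has $\ip\omega x\ge1/2$, so $K_x$ contains every point $z_j=\ip{u_j}xe_1+p_j/2$. These points lie in the horizontal plane at height $50\ell$. The set $K_y$ lies in the union of the axis $\R e_1$ and the lines $L_i=\ip{u_i}ye_1+\R p_i$. The line $L_i$ crosses that plane at $z'_i=\ip{u_i}ye_1+p_i/2$, and its unit direction has vertical component at least $1/\sqrt3$. Hence $\dist(z_j,L_i)\ge|z_j-z'_i|/\sqrt3$.

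Call $j$ \emph{tame} if $|\ip{u_j}x|\le10$ and $|\ip{u_j}y|\le10$. At most $0.08m$ indices are not tame. For distinct tame $i,j$ we have $|z_j-z_i|\ge30$ and $|z_j-z'_i|\ge30$. In particular, each non-tame $i$ has $|z_j-z_i'|<1$ for at most one tame $j$. So all but $0.16m$ indices $j$ satisfy $|z_j-z'_i|\ge1$ for every $i\ne j$. One of these indices also has $|z_j-z'_j|=|\ip{u_j}{x-y}|\ge|x-y|/2$. For this index, $\dist(z_j,K_y)\ge|x-y|/(2\sqrt3)$.
\end{proof}

For the planar bound, we show that a linear plot always smears a typical picture towards the origin. This reduces the number of different pictures.

\begin{lemma}\label{lem:smear}
Consider a linear $D$-plot of $\R^d$ in $\R^2$. Let $d^{-1/2}\le\delta\le1$ and $s=\delta^2/(8\log d)$. With probability $1-o(1)$, a standard Gaussian vector $g$ satisfies $K_g\subset B(0,2\sqrt d)$ and
\[
\dist(\lambda p,K_g)\le6\delta\quad\text{for all }p\in K_g\text{ and }\lambda\in[1-s,1].
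\]
\end{lemma}

\begin{proof}
Fix $p\in\R^2$ and $\lambda\in[1-s,1]$. Let $g'=\sqrt\lambda\,g+\sqrt{1-\lambda}\,h$, where $h$ is an independent standard Gaussian vector. Condition on $g$, and choose $A\in\Phi([0,1])$ with $|Ag-p|=f_p(g)$. Then
\[
f_{\sqrt\lambda p}(g')\le|Ag'-\sqrt\lambda\,p|\le f_p(g)+\sqrt s\,|Ah|.
\]
Since $A$ has two rows and $\|A\|\le1$, the event $|Ah|>t$ has probability at most $e^{-t^2/2}$. So $f_{\sqrt\lambda p}(g')\le f_p(g)+\delta$ except with probability $d^{-4}$. The pairs $(g,g')$ and $(g',g)$ have the same distribution, so also $f_{\lambda p}(g)\le f_{\sqrt\lambda p}(g')+\delta$ except with probability $d^{-4}$. Therefore
\begin{align}
f_{\lambda p}(g)\le f_p(g)+2\delta\label{eq:smear}
\end{align}
except with probability $2d^{-4}$.

A $\delta$-net of $B(0,2\sqrt d)$ has at most $25d^2$ points, and a $1/d$-net of $[1-s,1]$ has at most $d$. So with probability $1-o(1)$, we have $|g|\le2\sqrt d$ and \eqref{eq:smear} holds on both nets. Given $p\in K_g$ and $\lambda\in[1-s,1]$, let $p_0,\lambda_0$ be nearest net points. Then $f_{p_0}(g)\le\delta$ and $|\lambda p-\lambda_0p_0|\le3\delta$, which gives the claim.
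\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:long}]
Let $\delta=C_1d^{-1/6}\log d$ for a large constant $C_1$. Let $S$ be the set of vectors that satisfy the conclusion of Lemma \ref{lem:smear}. Divide $B(0,2\sqrt d)$ into the disc $B(0,\delta)$ and closed polar cells. Each cell has angle at most $\delta/(2\sqrt d)$, and its inner radius is at least $1-s$ times its outer radius. This takes at most
\[
C\,\frac{\sqrt d}\delta\cdot\frac{\log d}s\le\frac{C\sqrt d\,\log^2d}{\delta^3}
\]
cells. For $x\in S$, record which pieces $K_x$ meets. For each polar cell that it meets, also record a point $p_x$ of largest norm in the intersection, rounded to a fixed $\delta$-net. If $C_1$ is large enough, the number of records is at most $\exp(C\sqrt d\,\delta^{-3}\log^3d)\le e^{d/10}$.

Suppose $x,y\in S$ have the same record, and let $z\in K_x$. If $|z|\le\delta$, then $\dist(z,K_y)\le2\delta$. Otherwise, take $p_x,p_y$ from a cell containing $z$, and set $\lambda=|z|/|p_x|\in[1-s,1]$. Then
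\[
\dist(z,K_y)\le|z-\lambda p_x|+|p_x-p_y|+\dist(\lambda p_y,K_y)\le\delta+2\delta+6\delta.
\]
By symmetry, $d_H(K_x,K_y)\le9\delta$.

Some record is shared by a set of Gaussian measure at least $\frac12e^{-d/10}$. A ball of radius $\sqrt d/2$ has volume at most $(\pi e/2)^{d/2}$, and so has Gaussian measure at most $(e/4)^{d/2}<\frac12e^{-d/10}$. Hence two points at distance greater than $\sqrt d/2$ share a record, and $D\ge\sqrt d/(18\delta)$.
\end{proof}

\section{Datasets of low intrinsic dimension}\label{sec:doub}

Let $(X,\rho)$ be finite, with at least two points and doubling dimension at most $d$. For $\eta\le R$, a ball of radius $R$ is covered by $(2R/\eta)^d$ balls of radius $\eta$, and it contains at most $(4R/\eta)^d$ points of an $\eta$-net. We first handle the pairs at one scale.

\begin{lemma}\label{lem:scale}
Let $1\le\theta\le d$ and $r>0$. Set $\tau=1/(16\lceil d/\theta\rceil)$. If $X$ is Euclidean, we may instead set $\tau=c_0\sqrt{\theta/d}$ for a small absolute constant $c_0$. There is a family of at most $Ce^{52\theta}d\log d$ functions $h:X\to[0,\tau r]$, each $1$-Lipschitz, such that whenever $r\le\rho(x,y)\le2r$, some member has $|h(x)-h(y)|\ge\tau r/2$.
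\end{lemma}

\begin{proof}
Fix a $\tau r/4$-net of $X$. A \emph{test pair} is an ordered pair $(x,y)$ of net points with $r/2<\rho(x,y)\le3r$. A set $Z\subset X$ \emph{separates} it if $x\in Z$ and $B(y,\tau r)\cap Z=\emptyset$. In that case $h=\min\{\dist(\cdot,Z),\tau r\}$ has $h(x)=0$ and $h(y)=\tau r$. So it suffices to separate all test pairs with the stated number of sets.

\emph{Random partitions.} Let $\Delta>0$ and an integer $1\le n\le d$ be given, and put $\beta=\Delta/(2n)$. Let $Y$ be a $\Delta$-net of $X$, and give its points independent uniform labels in $[0,1]$. For a fixed $i\in\{1,\dots,n\}$, let $\pi(z)$ be the point of $Y\cap B(z,\Delta+(2i-1)\beta)$ with the least label.

Write $Y_i=Y\cap B(y,\Delta+2i\beta)$. If the least label in $Y_i$ belongs to $Y_{i-1}$, then $\pi$ is constant on $B(y,\beta)$. This event has probability $q_i=|Y_{i-1}|/|Y_i|$. The product of the $q_i$ is $|Y_0|/|Y_n|\ge8^{-d}$, so the inequality of arithmetic and geometric means gives
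\begin{align}
\frac1n\sum_{i=1}^nq_i\ge8^{-d/n}.\label{eq:pad}
\end{align}

\emph{General metrics.} Take $\Delta=r/8$ and $n=\lceil d/\theta\rceil$, so that $\beta=\tau r$. Toss an independent fair coin at each point of $Y$, and let $Z$ consist of those $z$ for which the coin at $\pi(z)$ shows heads. A test pair always has $\pi(x)\ne\pi(y)$. So it is separated with probability at least $q_i/4$.

\emph{Euclidean metrics.} Take $\Delta=8dr$ and $n=d$, so that $\beta=4r$, and put $a=r\sqrt\theta$. Give each $p\in Y$ an independent standard Gaussian vector $g_p$ and an independent uniform shift $\omega_p\in[0,8a]$. Let
\[
Z=\{z\in X:\ip{g_{\pi(z)}}z+\omega_{\pi(z)}\in[0,a]+8a\Z\}.
\]
Condition on labels for which $\pi$ is constant on $B(y,4r)$, and write $g,\omega$ for the corresponding variables. The test pair is separated if
\[
\ip g{y-x}\in[3a,5a],\qquad\max_{z\in B(y,\tau r)}|\ip g{z-y}|\le a,\qquad\ip gx+\omega\in[0,a]+8a\Z.
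\]
Since $r/2\le|x-y|\le3r$, the first event has probability at least $\frac{2a}{3r\sqrt{2\pi}}e^{-50\theta}\ge e^{-52\theta}$. By (F4), the maximum in the second has mean at most $C\sqrt d\,\tau r\le a/2$ when $c_0$ is small. It is $\tau r$-Lipschitz in $g$, so by (F1) it exceeds $a$ with probability at most $\exp(-d/(8c_0^2))\le\frac12e^{-52\theta}$. Given $g$, the third event has probability $1/8$. So the pair is separated with probability at least $q_ie^{-52\theta}/16$.

\emph{All test pairs.} In either case, run $m$ independent experiments, using each value of $i$ equally often. By \eqref{eq:pad}, a given test pair is never separated with probability at most $\exp(-cme^{-52\theta})$. This event depends only on the variables at points of $Y$ within $2\Delta+3r\le19dr$ of $y$. It is therefore independent of the events for all test pairs not contained in $B(y,41dr)$. That ball contains at most $(Cd/\tau)^{2d}\le e^{Cd\log d}$ test pairs. So (F5) applies for some $m\le Ce^{52\theta}d\log d$.
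\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doub}]
Set $\theta=\log(dW)/212$, which lies in $[1,d]$ for large $d$. Apply Lemma \ref{lem:scale} at each of the finitely many scales $r=2^{-i}\diam X$, $i\ge1$, needed to cover the distances in $X$. Draw all the resulting functions using Lemma \ref{lem:draw} with $b=w$. This gives a $(4/\tau)$-plot, and $4/\tau$ has the claimed order. The volumes used by the scales form a geometric series, and $\tau^k\le(\theta/d)^{3/2}\le e^\theta d^{-3/2}$. Therefore
\[
\Big(\frac{w}{\diam X}\Big)^k\le C\tau^ke^{52\theta}d\log d\le C(dW)^{1/4}d^{-1/2}\log d\le W^k,
\]
so the plot has window $W$.

For optimality in the Euclidean case, let $n=\lfloor d/3\rfloor$. Every subset of $\R^n$ has doubling dimension at most $d$, because $5^n\le2^d$. Suppose every finite subset of $S^{n-1}$ has a $D$-plot with window $W$. Take an increasing sequence of such subsets with dense union. The non-empty compact subsets of $B(0,2W)$ form a compact metric space, so a diagonal argument gives a $D$-plot of the union. It extends to $S^{n-1}$ by continuity. Lemma \ref{lem:sharp} now gives $D\ge c\sqrt{d/\log(dW)}$.

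For general metrics, let $X$ be a $3$-regular expander on $N=2^d$ vertices with its path metric \cite{hlw}. Thus, adding its neighbors enlarges any set of at most $N/2$ vertices by a factor of at least $1+c$. The doubling dimension is at most $d$, and the diameter is at most $Cd$. Consider a $D$-plot with window $W$, and let $P$ be a $1$-net of the window. Then $|P|\le(CdW)^k$.

Let $\mu_p$ be a median of $f_p$. For a positive integer $t$, the $t$-neighborhood of $\{f_p>\mu_p+t\}$ has at most $N/2$ vertices, and so does that of $\{f_p<\mu_p-t\}$. By expansion, $|f_p-\mu_p|>t$ on at most $(1+c)^{-t}N$ vertices. Hence, for some $t\le C\log(dW)$, at least $N/2$ vertices satisfy $|f_p-\mu_p|\le t$ for every $p\in P$. Two of them are at distance greater than $d/2$, since a ball of that radius has at most $3\cdot2^{d/2}$ vertices. By \eqref{eq:kur}, their sets are within Hausdorff distance $2t+2$. So $D\ge cd/\log(dW)$.
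\end{proof}

\section{Conclusions}\label{sec:conc}

Both steps proposed in \cite{strawn} improve the best possible plot. Among plots of $\R^d$ of polynomial length, moving from the plane to space lowers the exponent of the distortion from $1$ to $5/6$. Allowing non-linear maps lowers it to $1/2$, and no choice of shapes lowers it further. Several questions remain.

\paragraph{Linear plots.} We do not know the exponent for planar linear plots of unrestricted length. It lies in $[2/3,1]$. We also have not determined the logarithmic factors in Theorem \ref{thm:lin}, or the least degree for which part (b) holds.

\paragraph{Smoothness and isotropy.} The plots of Theorem \ref{thm:lin}(b) are $L^2$ isometries. We have not imposed the isotropy condition of \cite{strawn}, and we have not minimized mean quadratic variation. The trade-off between that quantity and Hausdorff distortion is open.

\paragraph{Visual clutter.} The Hausdorff metric guarantees that the curves of distant points separate somewhere. It does not keep them apart along their whole length, and it does not account for occlusion by other curves. Our results are also asymptotic in $d$. Whether the constructions help viewers at moderate dimensions is an experimental question.

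\end{document}
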